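# THE WIDEST RANGE FOR TAILS OF NORMAL ORDER IN SAMPLING FROM A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

A fixed fraction $p=1-q$ of a population of $N$ numbers is sampled without replacement. We find the order of the longest interval on which, for the most favorable population, both tails of the standardized sample sum stay within a sufficiently large constant factor of the normal tail. The order is $N^{1/4}$ if $pq\ge1/6$. If $pq<1/6$, it is $N^{1/2}/(\log N)^\gamma$, where $\gamma=(2/\pi)\arctan(\pi/|\log(q/p)|)$. For one tail alone, the second order holds for every $p\ne1/2$. It is attained by populations with unbounded fourth moments.

## 1. Introduction and results

Fix $0<p<1$ and put $q=1-p$. Draw $X_1,\dots,X_n$ at random without replacement from a nonconstant real population $\{a_1,\dots,a_N\}$ with mean $\mu$ and variance $\sigma^2$, where $|n-Np|\le1$. Write

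$$S_n=\sum_{k=1}^nX_k,\qquad \omega_N^2=n(N-n)/N,\qquad W_n=(S_n-n\mu)/(\sigma\omega_N).$$

Large deviations of $W_n$ were studied by Robinson [13]. Hu, Robinson and Wang [4] proved that, for an absolute constant $A$,

$$\left|\log\frac{P(W_n\ge x)}{1-\Phi(x)}\right|\le\frac{A(1+x)^3\beta_{3N}}{\omega_N},\qquad 0\le x\le\frac{\omega_N\sigma}{A\max_k|a_k-\mu|},\tag{1.1}$$

where $\Phi$ is the standard normal distribution function and $\beta_{3N}=E|X_1-\mu|^3/\sigma^3$. Further tail approximations are in [5, 10]. Results for general combinatorial sums appear in [2, 9] and, with a third-cumulant correction, in [8].

Since $\beta_{3N}\ge1$, the bound (1.1) keeps the ratio of the two tails bounded for $x=O(N^{1/6})$ at best. We ask how far this range can be extended under any assumption whatever on the population. For independent summands, zones of normal approximation go back to Linnik [7]. They widen as more cumulants vanish, and a normal parent law has an unlimited zone. Sampling without replacement turns out to impose a limit of its own, and we determine its exact order. We know of no earlier determination of this limit.

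For $B>1$, let $x_N^+(B)$ be the supremum of those $x$ for which some population of size $N$ satisfies

$$B^{-1}\le\frac{P(W_n\ge y)}{1-\Phi(y)}\le B\qquad\text{for all }0\le y\le x.\tag{1.2}$$

Define $x_N^\pm(B)$ in the same way, requiring (1.2) for both $W_n$ and $-W_n$. For $p\ne1/2$, put

$$\theta=\arctan\frac{\pi}{|\log(q/p)|},\qquad\gamma=\frac{2\theta}{\pi}\in(0,1).$$

THEOREM 1.1. *There is $B_0=B_0(p)$ such that, for each fixed $B\ge B_0$, as $N\to\infty$,*

$$x_N^\pm(B)\asymp\begin{cases}N^{1/4},&pq\ge1/6,\\ N^{1/2}(\log N)^{-\gamma},&pq<1/6.\end{cases}$$

The threshold moves when only one tail has to be approximated.

THEOREM 1.2. *There is $B_0=B_0(p)$ such that, for each fixed $B\ge B_0$, as $N\to\infty$,*

$$x_N^+(B)\asymp\begin{cases}N^{1/4},&p=1/2,\\ N^{1/2}(\log N)^{-\gamma},&p\ne1/2.\end{cases}$$

*For $p\ne1/2$, the upper bound remains true with $B=e^{\sqrt N}$.*

Both theorems rest on a result about the exponent in the conjugate method. Let $K(y)=\log(pe^{qy}+qe^{-py})$ and, for an integrable random variable $X$, define

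$$\Lambda_X(u)=\min_{\alpha\in\mathbb R}EK(uX+\alpha),\qquad f_X(u)=\Lambda_X(u)-pqu^2/2.$$

Call $X$ standardized if $EX=0$ and $EX^2=1$.

THEOREM 1.3. *Let $p\ne1/2$. The following hold with positive constants $c,C$ depending only on $p$.*

(i) *For every standardized $X$ and $0<\tau\le c$,*
$$\sup_{0\le u\le\tau}|f_X(u)|\ge\exp\{-C\tau^{-1/\gamma}\}.$$

(ii) *There is a standardized $X$ such that*
$$|f_X(u)|\le C\exp\{-cu^{-1/\gamma}\},\qquad0<u\le1.$$
*Its law consists of an atom at $0$ and a density positive off $0$, and $P(X>a)\asymp P(X<-a)\asymp a^{-s}$ for $a\ge1$, where $2<s<3$. If $pq<1/6$, there is also a symmetric $X$ with these properties, but with $2<s<4$.*

REMARK 1.1. The transition in Theorem 1.1 occurs at $\min(p,q)=(3-\sqrt3)/6=0.2113\ldots$. For $p=0.2$, $0.1$ and $0.01$, the exponent $\gamma$ is about $0.74$, $0.61$ and $0.38$.

REMARK 1.2. Our populations with range $N^{1/2}(\log N)^{-\gamma}$ have $\max_k|a_k-\mu|/\sigma\asymp N^{1/s}$. Their standardized fourth moments therefore diverge, and in the one-tail construction so does $\beta_{3N}$. For them, (1.1) covers only $x=O(N^{1/2-1/s})$. Uniformly bounded standardized populations fall short of this range by a power of $N$; see Remark 4.1.

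REMARK 1.3. The upper bounds hold for every fixed $B>1$, so they also limit any range in which the relative error tends to zero. The lower bounds give a bounded ratio, and we do not claim that it tends to one. We do not treat $p\to0$, $p\to1$ or the Student statistic.

Section 2 derives Theorems 1.1 and 1.2 from Theorem 1.3 and three propositions, which are proved in Section 3. Sections 4 and 5 prove the two parts of Theorem 1.3. Below, $N$ is large, and $c,C$ are positive constants that may change from line to line. They depend only on $p$ unless otherwise indicated.

## 2. Proofs of theorems

Take $\mu=0$ and $\sigma=1$, and write $\Lambda_N=\Lambda_{X_1}$ and $f_N=f_{X_1}$. Since $S_n$ is also the sum of $-a_k$ over the unsampled units, we may assume $p\le1/2$. The same reduction applies to Theorem 1.3, on replacing $X$ by $-X$.

On the real line, $K(0)=K'(0)=0$, $K''(0)=pq$, $|K'|<1$, $0<K''\le1/4$, and $K'''$ is bounded. For standardized $X$, it follows that $|EK'(uX+\alpha)-K'(\alpha)|\le Cu^2$. Writing $\alpha(u)$ for the minimizer in $\Lambda_X(u)$, we obtain

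$$|\alpha(u)|\le Cu^2,\qquad|f_X(u)|\le Cu^2\qquad(|u|\le c).\tag{2.1}$$

PROPOSITION 2.1. *If (1.2) holds with $x\ge2$, then, for $0\le u\le c\min(x/\sqrt N,1)$,*
$$-\log B-C\le Nf_N(u)\le\log B+C\sqrt{N\log N}.$$

For the converse, we use the following condition, with $c_0>0$ independent of $N$:

(P) The population contains at least $c_0N$ disjoint pairs of units whose values differ by an amount in $[c_0,1/c_0]$.

PROPOSITION 2.2. *Assume* (P). *Let $\tau_N\to0$ and $\tau_N\sqrt N\to\infty$, and suppose that $N|f_N|\le C_0$ on $[0,\tau_N]$. Then (1.2) holds for large $N$ with $x=\omega_N\tau_N/2$ and with $B$ depending only on $p,c_0,C_0$.*

PROPOSITION 2.3. *Let $X$ be as in Theorem 1.3(ii). For large $N$ there is a standardized population, symmetric if $X$ is, that satisfies* (P), *has $\max_k|a_k|\asymp N^{1/s}$, and satisfies*
$$N|f_N(u)-f_X(u)|\le C,\qquad0\le u\le c.$$

PROOF OF THEOREMS 1.1 AND 1.2. *Upper bounds.* Let $p<1/2$, and let (1.2) hold with $x\ge2$ and $B\le e^{\sqrt N}$. By Proposition 2.1, $|f_N|\le N^{-1/3}$ on $[0,\tau]$, where $\tau=c\min(x/\sqrt N,1)$. Theorem 1.3(i) gives $\tau\le C(\log N)^{-\gamma}$. Hence $x\le CN^{1/2}(\log N)^{-\gamma}$.

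Next let $pq\ge1/6$. With $Y=2pq(\cosh y-1)$, put

$$D_0(y)=pqy^2-K(y)-K(-y)=pqy^2-\log(1+Y),$$
$$D_1(y)=K'(y)+K'(-y)=(q-p)Y/(1+Y)\ge0.$$

For $j\ge2$ we have $2\,j!/(2j)!=1/(6\cdot10\cdots(4j-2))\le(pq)^{j-1}$, strictly for $j\ge3$. Comparing the series of $1+Y$ and $e^{pqy^2}$ shows that $D_0(y)>0$ for $y\ne0$. This is the familiar strict sub-Gaussian property of a symmetric three-point law; see [1].

If $p<1/2$, the behavior at $0$ and at infinity now gives $D_0(y)+D_1(y)\ge cy^2$. Since $K''\le1/4$, for every real $\alpha$,

$$f_N(u)+f_N(-u)\le-ED_0(uX_1)+\alpha ED_1(uX_1)+\alpha^2/4.$$

The minimum of the right side is $-ED_0(uX_1)-\{ED_1(uX_1)\}^2$, which is at most $-cu^4$ for $|u|\le1$.

If $p=1/2$, then $K$ is even and $D_0(y)\ge c\min(y^2,y^4)$. Since $E[X_1^2;X_1^2\ge1/2]\ge1/2$, we get

$$f_N(u)\le-ED_0(uX_1)/2\le-cu^4,\qquad|u|\le1.$$

Apply the lower bound of Proposition 2.1, to both tails in the first case and to one tail in the second. It gives $N\tau^4\le C\log(2B)$, so $x=O(N^{1/4})$.

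*Lower bounds.* Take a symmetric two-valued population, with one additional zero if $N$ is odd. It satisfies (P), and (2.1) and Taylor's formula give $|f_N(u)|\le Cu^4$. Proposition 2.2 with $\tau_N=N^{-1/4}$ yields a range of order $N^{1/4}$ for both tails.

For $p<1/2$, take the population of Proposition 2.3. By Theorem 1.3(ii), $N|f_N|\le C$ on $[0,c(\log N)^{-\gamma}]$. Proposition 2.2 gives the required range for the upper tail. When $pq<1/6$, the population can be taken symmetric, which gives both tails. □

## 3. Proofs of Propositions 2.1–2.3

### 3.1. Preliminary

We use the Bernoulli representation of Erdős and Rényi [3] and the conjugate method, as in [4, 13]. Under $P_0$, let $\varepsilon_1,\dots,\varepsilon_N$ be independent Bernoulli variables with mean $p$. Put $S=\sum a_k\varepsilon_k$ and $U=\sum\varepsilon_k$. Then $S_n$ is distributed as $S$ given $U=n$.

For $|u|\le c$ and $\alpha=\alpha(u)$, define

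$$d\tilde P/dP_0=\exp\{uS+\alpha(U-Np)-N\Lambda_N(u)\}.$$

Under $\tilde P$, the $\varepsilon_k$ are independent with means $p+K'(ua_k+\alpha)$. Thus $U$ has mean $Np$. Its variance is of order $N$, since at least $3N/4$ of the $a_k$ lie in $[-2,2]$.

A sum $U$ of independent Bernoulli variables with variance $v^2$ satisfies
$$\sup_j|vP(U=j)-\Phi'((j-EU)/v)|\le C/v$$
with an absolute constant; see [11]. So $P_0(U=n)\asymp\tilde P(U=n)\asymp N^{-1/2}$. Consequently, uniformly in Borel sets $I$,

$$E[e^{uS_n};S_n\in I]\asymp e^{N\Lambda_N(u)}\tilde P(S\in I\mid U=n).\tag{3.1}$$

As $\omega_N^2=Npq+O(1)$, this gives

$$Ee^{hW_n}\asymp\exp\{h^2/2+Nf_N(h/\omega_N)\},\qquad|h|\le c\omega_N.\tag{3.2}$$

### 3.2. Proofs

PROOF OF PROPOSITION 2.1. Put $h=u\omega_N\le x-1$. For $h\le1$, use (2.1). For $h\ge1$,

$$Ee^{hW_n}\ge\int_h^{h+1}he^{hy}P(W_n\ge y)\,dy\ge cB^{-1}e^{h^2/2},$$

and (3.2) gives the lower bound.

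For the upper bound, let $m=\tilde ES=\sum a_kK'(ua_k+\alpha)$, so that $|m|\le Nu/4$. Let $d=\sqrt{N\log N}$. Hoeffding's inequality gives $\tilde P(|S-m|>d)\le2N^{-2}$. Put $y=(m-d)/\omega_N$, which is at most $x$ if $c$ is small. By (3.1),

$$e^{N\Lambda_N(u)}\le Ce^{u(m+d)}P(W_n\ge y)\le CB\,e^{2ud+hy-y_+^2/2}\le CB\,e^{2ud+h^2/2}.\qquad\square$$

PROOF OF PROPOSITION 2.2. Constants here may depend on $c_0$ and $C_0$. By (3.2), $Ee^{hW_n}\asymp e^{h^2/2}$ for $0\le h\le\omega_N\tau_N$. By monotonicity of the tails, it suffices to treat $1\le y\le\omega_N\tau_N/2$.

Let $P_y$ have density $e^{yW_n}/Ee^{yW_n}$ with respect to $P$, and put $\psi(t)=e^{-y(t-y)}1_{\{t\ge y\}}$. Then

$$P(W_n\ge y)\asymp e^{-y^2/2}E_y\psi(W_n),\qquad E_ye^{\pm(W_n-y)}\le C.\tag{3.3}$$

We must show that $E_y\psi(W_n)\asymp1/y$.

Let $\mathcal G$ record which unpaired units are sampled and how many units are sampled from each pair in (P). Call a pair split if that number is one. Let $D$ be the event that at least $c_0pqN$ pairs are split. The Bernoulli representation and Hoeffding's inequality give $P(D^c)\le Ce^{-cN}$. Since $y=o(\sqrt N)$, the Cauchy–Schwarz inequality gives a bound of the same form for $P_y(D^c)$.

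Under $P_y$ and given $\mathcal G$, the choices within split pairs are independent, with probabilities $1/2+o(1)$. On $D$, the conditional variance of $W_n$ therefore lies between positive constants. By the Berry–Esseen theorem, its conditional distribution function is within $CN^{-1/2}$ of the normal one with the same mean and variance.

The function $\psi$ has total variation $2$ and integral $1/y$. Hence $E_y(\psi(W_n)\mid\mathcal G)\le C/y$ on $D$. By (3.3) and Markov's inequality, $|E_y(W_n\mid\mathcal G)-y|\le C$ with $P_y$-probability at least $1/2$. On the intersection of this event with $D$,
$$E_y(\psi(W_n)\mid\mathcal G)\ge c/y-CN^{-1/2}\ge c/(2y).$$
Taking expectations completes the proof. □

PROOF OF PROPOSITION 2.3. Let $m=\lceil NP(X>0)\rceil$. Put $y_0=\infty$ and $y_m=0$, and define $y_j$ by $NP(X>y_j)=j$ for $0<j<m$. Set

$$b_j=NE[X;y_j<X\le y_{j-1}],\qquad1\le j\le m.$$

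Then $\sum b_j=NEX_+$ and $b_j\in[y_j,y_{j-1}]$ for $j<m$. Also $y_j\asymp(N/j)^{1/s}$ for $1\le j\le cN$. The deficit in the sum of squares satisfies

$$0\le NEX_+^2-\sum b_j^2\le NE[X^2;X>y_1]+\sum_{j=2}^m(y_{j-1}-y_j)^2\le CN^{2/s}.$$

Move $(b_1,\dots,b_r)$ along the segment toward $(b_1+\dots+b_r,0,\dots,0)$. This preserves the sum. Over the whole segment, the sum of squares increases by at least $2b_1(b_2+\dots+b_r)\ge cr^{1-1/s}N^{2/s}$. For a large fixed $r$, we can therefore stop where the deficit is exactly zero.

Treat the negative half-line in the same way, and fill the population with zeros. The atom at $0$ leaves room for this. The resulting population is standardized, $\max|a_k|\asymp N^{1/s}$, and

$$\sum(a_k)_\pm=NEX_\pm,\qquad\sup_{a>0}\big|\#\{k:\pm a_k>a\}-NP(\pm X>a)\big|\le C.\tag{3.4}$$

Pairing zeros with values in $[1,2]$ verifies (P).

For $u\ge0$ and $|\alpha|\le1$, the function
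$$a\mapsto K(ua+\alpha)-K(\alpha)-u(qa_++pa_-)$$
vanishes at $0$, is monotone on each half-line, and is bounded by $C$. Integration by parts and (3.4) give
$$\Big|\sum K(ua_k+\alpha)-NEK(uX+\alpha)\Big|\le C.$$
Now minimize over $\alpha$, using (2.1). □

## 4. Proof of Theorem 1.3(i)

From now on, $p<1/2$. Put

$$L=\log(q/p)>0,\qquad\zeta=L+i\pi,$$

so that $\arg\zeta=\theta$. The function $K(y)=\log q-py+\log(1+e^{y-L})$ is analytic off the cuts $\{L+it:|t|\ge\pi\}$. Its derivative is meromorphic, with simple poles of residue one at $\zeta+2\pi ij$, $j\in\mathbb Z$.

LEMMA 4.1. *For each nondegenerate compact interval $I\subset(0,\infty)$, the infimum of $\sup_I|f_X|$ over standardized $X$ is positive.*

PROOF. Suppose that $f_{X_j}\to0$ on $I$ for a sequence of standardized variables. Along a subsequence, their laws converge to that of some $X$ in the $L^1$ Wasserstein metric. Since $K$ is Lipschitz, $f_X=0$ on $I$.

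For $(u,\alpha)$ in a small complex neighborhood of a point of $(0,\infty)\times\mathbb R$, the line $u\mathbb R+\alpha$ stays away from the cuts. So $EK(uX+\alpha)$ is analytic there. By the implicit function theorem, $\Lambda_X$ is real analytic on $(0,\infty)$. Hence $\Lambda_X(u)=pqu^2/2$ for all $u>0$, contradicting $\Lambda_X(u)\le uE|X|$. □

Let $X$ be standardized and, for a small $r_0$, let

$$\Omega=\{u:0<|u|<r_0,\ |\arg u|<\theta-|u|^{1/4}\}.$$

If $u\in\Omega$ and $|\alpha|\le|u|$, the line $u\mathbb R+\alpha$ is at distance at least $|u|^{1/4}$ from the cuts. On this line, $|K''|\le C|u|^{-1/2}$ and $|K'''|\le C|u|^{-3/4}$. Taylor's formula gives

$$|EK(uX+\alpha)-K(\alpha)|\le C|u|^{3/2},\qquad|EK'(uX+\alpha)-K'(\alpha)|\le C|u|^{5/4}.$$

By Rouché's theorem, $EK'(uX+\alpha)$ has exactly one zero in $|\alpha|<|u|$. This zero is analytic in $u$. Thus $f_X$ extends analytically to $\Omega$ with $|f_X|\le1$, where $r_0$ depends only on $p$.

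For $\operatorname{Re}z\ge0$, put $y=(M+z)^\gamma$ and $u(z)=1/(y+y^{7/8})$. Then $|\arg y|<\theta$ and $|\arg u(z)|\le\theta-c|y|^{-1/8}$. So $u(z)\in\Omega$ if $M=M(p)$ is large.

Let $\delta=\sup_{[0,\tau]}|f_X|$ and $R=\tau^{-1/\gamma}>2$. The function $f_X(u(z))$ is bounded by $1$ in the right half-plane and by $\delta$ on $[R,\infty)$. In the half-plane slit along $[R,\infty)$, the slit has harmonic measure
$$h(z)=(2/\pi)\operatorname{Re}\arcsin(z/R).$$
The two-constants theorem [12] states that $|f_X(u(z))|\le\delta^{h(z)}$. Applying Lemma 4.1 to $I=u([1,2])$, we obtain $c\le\delta^{2/(\pi R)}$. This is the assertion. □

REMARK 4.1. If $|X|\le D$, the same use of Rouché's theorem makes $f_X$ analytic and bounded by $1$ on a full disc about $0$, of radius depending on $p$ and $D$. In the disc slit along $[0,\tau]$, the slit has harmonic measure at least $c/\log(1/\tau)$ on a fixed interval. Hence $\delta\ge\tau^C$. By Proposition 2.1, populations with $\max|a_k|\le D$ satisfy (1.2), for fixed $B$, only if $x=O(N^{1/2-c})$, where $c=c(p,D)>0$.

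## 5. Proof of Theorem 1.3(ii)

We first find a power tail whose leading nonquadratic contribution to $EK(uX)$ vanishes. A small perturbation of the density then removes the remaining terms without destroying positivity. A large atom at zero makes the effect of minimizing over $\alpha$ small.

The difficulty is that $\alpha$ moves the singularity $\zeta$, which determines $\gamma$. We use a change of variable that holds it fixed, in the spirit of Lighthill's strained coordinates [6]. The exponential cutoff below is of the kind used in the classical Borel–Ritt construction.

### 5.1. Preliminary

For the first assertion of (ii), let $P(\xi=1)=1/3$, $P(\xi=-1/2)=2/3$ and $k=3$. For the symmetric assertion, let $P(\xi=\pm1)=1/2$ and $k=4$. Define

$$g(y,\alpha)=EK(\xi y+\alpha)-K(\alpha),\qquad g(y)=g(y,0).$$

Since $K'''(0)=pq(q-p)$ and $K^{(4)}(0)=pq(1-6pq)$, in both cases

$$g(y)=g_2y^2+g_ky^k+O(y^{k+1})\quad(y\to0),\qquad g_2,g_k>0.$$

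Also $g''>0$ on the real line, and $g(y)=g_1y+g_0+O(e^{-cy})$ for $y\ge0$.

Write $\partial=u\,d/du$, whatever the name of the variable, and set

$$T\rho(u)=\int_0^\infty g(ua)\rho(a)\frac{da}a,\qquad\hat h(z)=\int_0^\infty h(r)r^{-z-1}dr,$$
$$\mathcal IF(r)=\operatorname{Im}\{e^{-2i\theta}F(re^{i\theta})\},\qquad r>0.$$

For $\operatorname{Re}z<k$, define

$$G(z)=\int_0^\infty g'''(y)y^{2-z}dy,\qquad A(z)=\frac{G(z)\sin(\theta(z-2))}{(z-1)(z-2)}.$$

Three integrations by parts give

$$A(z)=z\sin(\theta(z-2))\,\hat g(z),\qquad1<\operatorname{Re}z<2.\tag{5.1}$$

LEMMA 5.1. *There is $s\in(2,k)$ such that*

$$\int_0^\infty(g(y)-g_2y^2)y^{-s-1}dy=0.\tag{5.2}$$

*In the strip $-1\le\operatorname{Re}z\le s$, the function $A$ has a simple pole at $1$ and no other pole, $A(0)A(2)\ne0$, and $|A(z)|\ge c$ for large $|\operatorname{Im}z|$.*

PROOF. We have $G(2)=-g''(0)<0$, while $G(z)\to+\infty$ as $z\uparrow k$. Choose $s\in(2,k)$ with $G(s)=0$. The integral in (5.2) equals $G(s)/\{s(s-1)(s-2)\}$.

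Further, $G(1)=-\int_0^\infty g''<0$ and $G(0)=-2\int_0^\infty yg''(y)\,dy<0$. As $0<2\theta<\pi$, the claims at $0,1,2$ follow.

Rotate the ray of integration in $G$ to an angle $\theta'$ slightly greater than $\theta$. The only pole crossed is $\zeta$, where $g'''$ has principal part $2P(\xi=1)(y-\zeta)^{-3}$. Uniformly in the strip,

$$G(z)=2\pi iP(\xi=1)(z-1)(z-2)\zeta^{-z}+O(e^{\theta'\operatorname{Im}z}).$$

Thus $|A(z)|\asymp1$ as $\operatorname{Im}z\to-\infty$. Conjugation gives the other direction. □

So $A$ has finitely many zeros in the strip. Fix $0<b<1/2$ such that none has $-2b\le\operatorname{Re}z<0$. Fix also $s<s_1<s_2<\min(k,s+1)$, and put

$$w(a)=\frac{a^b}{(1+a)^{s+b}},\qquad\chi(u)=\exp\{1-(1+1/u)^{1/\gamma}\},\qquad\chi_j(u)=\frac{\chi(u)}{(1+u)^j}\quad(j\ge1).$$

LEMMA 5.2. (i) *The function $Tw$ extends analytically to $|\arg u|<\pi$. Put $V=g_2\int_0^\infty aw(a)\,da$ and $R(u)=Tw(u)-Vu^2$. In the right half-plane,*

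$$|R(u)|\le C|u|^{s_2},\qquad Tw(u)=g_1u\int_0^\infty w(a)\,da+\mathrm{const}+O(|u|^{-b}).$$

(ii) *For some $c>0$, the function $\chi$ and each of its derivatives are $O(|u|^m)$, for every $m$, as $u\to0$ in $|\arg u|\le\theta+c|u|$. Moreover, $0<\chi(u)\le e\exp\{-u^{-1/\gamma}\}$ for $u>0$, and $\chi$ is analytic at infinity with value $1$.*

PROOF. The formula $Tw(u)=\int_0^\infty g(y)w(y/u)\,dy/y$ gives the continuation. By (5.2),

$$R(u)=\int_0^\infty(g(y)-g_2y^2)\{w(y/u)-(y/u)^{-s}\}\frac{dy}y.$$

In the right half-plane, $|w(a)-a^{-s}|\le C|a|^{-s_2}$ and $|w(a)|\le C|a|^b$. The first inequality bounds $R$. The second, with the expansion of $g$ at infinity, gives the expansion of $Tw$.

For small $u$ in the region in (ii), we have $|\arg(1+1/u)|\le\theta-c|u|$. Since $\theta/\gamma=\pi/2$, this gives
$$\operatorname{Re}(1+1/u)^{1/\gamma}\ge c|u|^{1-1/\gamma}.$$
The first claim in (ii) follows because $\gamma<1$. The others are immediate. □

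Let $\mathcal H$ be the space of real $C^3$ functions $h$ on $(0,\infty)$ with $h(0+)=0$ and

$$\|h\|=\max_{1\le j\le3}\sup_{r>0}\frac{|\partial^jh(r)|}{\min(r^{s_1},r^{-b})}<\infty.$$

LEMMA 5.3. *There are an integer $j_0$ and a linear map sending $h\in\mathcal H$ to a real function $\rho$ on $(0,\infty)$ and a vector $t\in\mathbb R^{j_0}$ such that*

$$|\rho|\le C\|h\|w,\qquad\int_0^\infty\rho(a)\,da=0,\qquad|t|\le C\|h\|.$$

*The function $T\rho$ is analytic in $|\arg u|<\theta$, extends continuously to the boundary rays, is $O(\min(|u|^2,|u|^{3/2}))$ in the closed sector, and satisfies*

$$\mathcal I\Big(T\rho-\sum_{j\le j_0}t_j\chi_j\Big)=h.\tag{5.3}$$

*If $h_m$ is bounded in $\mathcal H$ and $\partial h_m\to\partial h$ pointwise, then $t_m\to t$ and $\rho_m\to\rho$ pointwise.*

PROOF. The transform $\widehat{\partial h}$ is analytic in $-b<\operatorname{Re}z<s_1$. On closed substrips it is $O(\|h\|(1+|z|)^{-2})$. By Lemma 5.2, $\mathcal I\chi_j\in\mathcal H$, and rotating the ray of integration gives

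$$\widehat{\partial\mathcal I\chi_j}(z)=z\sin(\theta(z-2))\hat\chi_j(z).$$

Let $\mathcal Z$ be the set of zeros of $A$ in $0\le\operatorname{Re}z\le s$. Since $\pi/\theta>2$, the factor $z\sin(\theta(z-2))$ vanishes in this strip only at $0$ and $2$. Neither point belongs to $\mathcal Z$.

Real combinations of the $\hat\chi_j$ realize any finite, conjugation-symmetric set of Taylor coefficients on $\mathcal Z$. Otherwise some nonzero real function $v(r)$, a combination of the functions $r^{-z}(\log r)^l$ with $z\in\mathcal Z$, would satisfy

$$\int_0^\infty v(r)\chi(r)(1+r)^{-j}\frac{dr}r=0\qquad\text{for all }j\ge1.$$

The Weierstrass theorem in the variable $1/(1+r)$ excludes this.

We can therefore choose $j_0$, and $t$ as a linear function of finitely many Taylor coefficients of $\widehat{\partial h}$, so that

$$M(z)=\widehat{\partial\tilde h}(z)/A(z),\qquad\tilde h=h+\sum t_j\mathcal I\chi_j,$$

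has no poles in $-b<\operatorname{Re}z\le s$. Define

$$\rho(a)=\frac1{2\pi i}\int_{\operatorname{Re}z=3/2}M(z)a^{-z}dz.$$

This function is real. Moving the line to $\operatorname{Re}z=s$ gives $|\rho(a)|\le C\|h\|a^{-s}$. Moving it to $\operatorname{Re}z=-b/2$ gives

$$\rho(a)=\int_0^\infty\{(\partial-1)^2\partial\tilde h\}(r)\,\varphi(ra)\frac{dr}r,\qquad\varphi(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=-b/2}\frac{y^{-z}\,dz}{(z-1)^2A(z)}.$$

The last line can be moved to $\operatorname{Re}z=-2b$, so $|\varphi(y)|\le C\min(y^{b/2},y^{2b})$. The expression in braces is bounded by $C\|h\|r^{-b}$. Hence $|\rho(a)|\le C\|h\|a^b$, and so $|\rho|\le C\|h\|w$. Mellin inversion gives $\int\rho(a)\,da=M(1)=0$, since $A$ has a pole at $1$.

By Fubini's theorem and (5.1),

$$T\rho(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=3/2}\frac{\widehat{\partial\tilde h}(z)\,u^z}{z\sin(\theta(z-2))}\,dz.$$

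This integral converges absolutely for $|\arg u|\le\theta$, which gives continuity and the bound $O(|u|^{3/2})$. Moving the line to $\operatorname{Re}z=s$ crosses at most a simple pole, at $2$, and gives $O(|u|^2)$ near zero. Applying $\mathcal I$ cancels the sine, so $\mathcal IT\rho=\tilde h$. This is (5.3). The last assertion of the lemma follows by dominated convergence. □

### 5.2. Proof

*Step 1: the target function.* For $0<\eta<1$, let

$$R_\eta(u)=R(u)\{1-\chi(u/\eta)\}^5.$$

On the ray $\arg u=\theta$, Lemma 5.2 gives $|\partial^jR_\eta(u)|\le C|u|^{s_2}\min(1,\eta/|u|)^5$ for $j\le3$. Hence $\|\mathcal IR_\eta\|\le C\eta^{s_2-s_1}$.

Let $\mathcal K$ be the set of real pairs $(\rho,t)$ such that

$$|\rho|\le w/2,\qquad\int_0^\infty\rho(a)\,da=0,\qquad|t|\le1.$$

With the weak-* topology on $\rho/w\in L^\infty$, it is convex, compact and metrizable. Choose $\delta_0>0$ so that the map of Lemma 5.3 sends $\{\|h\|\le2\delta_0\}$ into $\mathcal K$. Fix $\eta$ so that $\|\mathcal IR_\eta\|\le\delta_0$. For $(\rho,t)\in\mathcal K$, put

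$$\begin{aligned}H(u)&=Tw(u)-R_\eta(u)+\sum t_j\chi_j(u)\\&=Vu^2+R(u)\big[1-\{1-\chi(u/\eta)\}^5\big]+\sum t_j\chi_j(u).\end{aligned}\tag{5.4}$$

Then

$$|H(u)-Vu^2|\le C\exp\{-cu^{-1/\gamma}\},\qquad0<u\le1.\tag{5.5}$$

Let $\epsilon>0$ be small. Until the final rescaling, constants are independent of $\epsilon$ and $(\rho,t)$. Let $Y$ be independent of $\xi$, with density $\epsilon(w+\rho)(a)/a$ on $(0,\infty)$ and its remaining mass at $0$. For $X=\xi Y$, define

$$\begin{aligned}\Psi(u,\alpha)&=\epsilon^{-1}EK(uX+\alpha)-H(u)\\&=\epsilon^{-1}K(\alpha)+\int_0^\infty g(ua,\alpha)(w+\rho)(a)\frac{da}a-H(u).\end{aligned}$$

We shall choose $(\rho,t)$ so that $\min_\alpha\Psi(u,\alpha)=0$ for all $u>0$.

*Step 2: holding the singularity fixed.* For $0\le\lambda\le1$ and small complex $\alpha$, put

$$\kappa=1-\lambda\alpha/\zeta,\qquad d_\lambda(y,\alpha)=g(\kappa y,\alpha)-g(y).$$

Let $\Sigma_\lambda=\{|\arg y|\le\theta/2\}$ for $\lambda<1$, and let $\Sigma_1=\{-\theta/2\le\arg y\le\theta\}$. We claim that, for $|\alpha|\le c$, the function $d_\lambda$ is analytic in a sector wider than $\Sigma_\lambda$ by a fixed angle.

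Only the term with $\xi=1$, for $\lambda=1$, needs attention. In that case $\kappa y+\alpha=\zeta+\kappa(y-\zeta)$. So the poles at $y=\zeta$ cancel in

$$\frac d{dy}\{K(\kappa y+\alpha)-K(y)\}=\kappa K'(\zeta+\kappa(y-\zeta))-K'(y).$$

The other poles, $\zeta+2\pi ij$ and $\zeta+2\pi ij/\kappa$ with $j\ne0$, lie outside a slightly wider sector. This proves the claim.

Since $E\xi=0$ and $K'$ approaches its limits exponentially fast, we have, uniformly in the wider sector,

$$d_\lambda(y,\alpha)=O(|y|^2),\qquad d_\lambda(y,\alpha)=g_1(\kappa-1)y+d_\infty(\alpha)+O(e^{-c|y|}),\tag{5.6}$$

where $d_\infty$ is bounded and analytic. Define

$$J_\lambda(u,\alpha)=\int_0^\infty d_\lambda(ua,\alpha)(w+\rho)(a)\frac{da}a-H(\kappa u)+H(u).$$

Then $J_\lambda(u,0)=0$, and for $|\arg u|\le\theta/2$,

$$\Psi(\kappa u,\alpha)=T(w+\rho)(u)-H(u)+\epsilon^{-1}K(\alpha)+J_\lambda(u,\alpha).\tag{5.7}$$

Write $J_\lambda^{(l)}$ for the $l$th derivative in $\alpha$. For $u\in\Sigma_\lambda$, $|\alpha|\le c\min(|u|,1)$ and fixed $l\ge0$, $j\ge1$, we have

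$$|J_\lambda^{(l)}|\le C\min(|u|^2,1),\qquad|\partial^jJ_\lambda^{(l)}|\le C\min(|u|^2,|u|^{-b}).\tag{5.8}$$

To see this for bounded $u$, apply Cauchy's estimates and the first part of (5.6) to the integral, and apply (5.4) and Lemma 5.2(ii) to $H$. For large $u$, the terms linear in $u$ cancel because $\int\rho(a)\,da=0$. By (5.6) and Lemma 5.2, what remains is a bounded analytic function of $\alpha$ plus $O(|u|^{-b})$, in a wider sector. Cauchy's estimates again apply.

For small $\epsilon$, Rouché's theorem shows that

$$K'(\alpha)+\epsilon J_\lambda^{(1)}(u,\alpha)=0$$

has a unique solution $\alpha_\lambda(u)$ in $|\alpha|<c\min(|u|,1)$. It is analytic in $u$ and smooth in $\lambda$. Since $K''+\epsilon J_\lambda^{(2)}$ is bounded away from zero, implicit differentiation and (5.8) give

$$|\alpha_\lambda|\le C\epsilon\min(|u|^2,1),\qquad|\partial^j\alpha_\lambda|\le C\epsilon\min(|u|^2,|u|^{-b})\quad(1\le j\le3).\tag{5.9}$$

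Let $Q_\lambda(u)=\epsilon^{-1}K(\alpha_\lambda)+J_\lambda(u,\alpha_\lambda)$ be the critical value. Stationarity gives

$$\partial Q_\lambda=(\partial J_\lambda)(u,\alpha_\lambda)=\alpha_\lambda\int_0^1(\partial J_\lambda^{(1)})(u,r\alpha_\lambda)\,dr.$$

Therefore

$$|Q_\lambda|\le C\epsilon\min(|u|^4,1),\qquad|\partial^jQ_\lambda|\le C\epsilon\min(|u|^4,|u|^{-b})\quad(1\le j\le3).\tag{5.10}$$

Put

$$F_\lambda=T(w+\rho)-H+Q_\lambda=T\rho-\sum t_j\chi_j+R_\eta+Q_\lambda.$$

For $u>0$, uniqueness shows that $\alpha_0(u)$ is real. By convexity it minimizes $\Psi(u,\cdot)$. Thus

$$F_0(u)=\epsilon^{-1}\Lambda_X(u)-H(u)\in\mathbb R.\tag{5.11}$$

*Step 3: a fixed point.* As $s_1<4$, (5.10) gives $\|\mathcal IQ_1\|\le\delta_0$ for small $\epsilon$. Applying Lemma 5.3 to $h=-\mathcal I(R_\eta+Q_1)$ therefore defines a map of $\mathcal K$ into itself.

This map is continuous. Indeed, convergence in $\mathcal K$ implies pointwise, hence locally uniform, convergence of the analytic functions $J_1$. So $\alpha_1$ and $\partial Q_1$ converge pointwise, and the last assertion of Lemma 5.3 applies.

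By the Schauder–Tychonoff theorem, the map has a fixed point, which we now use. By Lemma 5.3 and (5.10), the function

$$Z(u)=u^{-2}F_1(u)$$

is bounded and continuous on $\Sigma_1$, analytic in its interior, and $O(|u|^{-1/2})$ at infinity. By (5.3), it is real on $\arg u=\theta$.

*Step 4: the error vanishes identically.* By (5.7), $F_\lambda(u)$ is a critical value of $\alpha\mapsto\Psi(\kappa u,\alpha)$. Hence, for $|\arg u|<\theta/2$,

$$\frac{dF_\lambda}{d\lambda}=-\frac{u\alpha_\lambda}\zeta\Psi_u,\qquad\frac{dF_\lambda}{du}=\Big(1-\frac{\lambda\alpha_\lambda}\zeta\Big)\Psi_u,$$

where $\Psi_u$ is the derivative in the first argument, evaluated at the critical point. It follows that $F_\lambda(u(\lambda))$ is constant along solutions of

$$\frac{du}{d\lambda}=\frac{u\,\alpha_\lambda(u)}{\zeta-\lambda\alpha_\lambda(u)}.$$

By (5.9), a solution starting at $u(0)>0$ exists on $[0,1]$ and satisfies $|\log(u(1)/u(0))|\le C\epsilon$. The endpoints $u(1)$ form a continuous curve $\Gamma$ from $0$ to $\infty$ within $|\arg u|\le C\epsilon$. By (5.11), $F_1$ is real on $\Gamma$.

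Let $D$ be the component of $(\operatorname{int}\Sigma_1)\setminus\Gamma$ that contains $\{\theta/4<\arg u<\theta\}$. Apart from $0$ and $\infty$, its boundary lies on $\Gamma$ and on the ray $\arg u=\theta$. There, $Z^2$ takes values in the convex cone

$$\mathcal C=\{0\}\cup\{z:|\arg z|\le4C\epsilon\}.$$

The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points. Applied to the two linear inequalities defining $\mathcal C$, it gives $Z^2(D)\subset\mathcal C$.

Suppose that $Z\not\equiv0$. Then $Z$ is nonconstant, since it tends to zero at infinity. By the open mapping theorem, $Z^2$ has no zero in $D$. So $\log Z^2$ is analytic there, with imaginary part $O(\epsilon)$. The interior gradient estimate for harmonic functions, in the variable $\log u$, gives $|\partial\log Z^2|\le C\epsilon$ on $\arg u=\theta/2$. Along that ray, $Z$ thus decays no faster than a multiple of $|u|^{-C\epsilon}$. For small $\epsilon$, this contradicts $Z=O(|u|^{-1/2})$.

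Hence $F_1\equiv0$, and so $F_0(u(0))=F_1(u(1))=0$ for every $u(0)>0$. By (5.11) and (5.5),

$$\Lambda_X(u)=\epsilon Vu^2+O(\exp\{-cu^{-1/\gamma}\}),\qquad u\downarrow0.$$

On the other hand, (5.10) and dominated convergence give

$$\Lambda_X(u)=EK(uX)+O(u^4)=pq(EX^2)u^2/2+o(u^2).$$

So $\epsilon V=pqEX^2/2$. Since $EX=0$, the variable $X/(EX^2)^{1/2}$ is standardized and satisfies the required bound. The statements about its density and tails follow from $w/2\le w+\rho\le3w/2$, and it is symmetric when $\xi$ is. □
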